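# Contrastive Divergence Follows a Tangent of the Time-Reversal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) trains an unnormalized model using short Markov chains started at the data. Yair and Michaeli showed that half the CD-$k$ direction is the exact gradient of the loss of a discriminator that guesses whether such a chain has been reversed in time. Their proof computes a weighted gradient from a product of per-step ratios, and then evaluates the weight. We give a proof in which the derivative of the loss is never computed. By the inequality $a+b\ge 2\sqrt{ab}$, half of the quantity that CD differentiates is, up to a constant, a lower bound on the loss. Reversibility makes the bound tight at the current model, so the two gradients agree. The argument holds path by path, for every $k$ and every reversible transition rule. The weighted form of the same inequality gives the known correction for chains without detailed balance.

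## 1 Introduction

Many probabilistic models, from Boltzmann machines to deep energy-based models, are specified only up to a normalization constant. Their likelihood gradient involves an expectation under the model, which is expensive to estimate. Contrastive divergence (Hinton, 2002) substitutes a few Markov chain Monte Carlo (MCMC) steps started at the data. Noise contrastive estimation (NCE) (Gutmann & Hyvärinen, 2010) and its conditional variant CNCE (Ceylan & Gutmann, 2018) instead fit the model through a classification problem.

In general, no single objective has the CD update as its gradient (Sutskever & Tieleman, 2010). Yair & Michaeli (2021) showed that each update is nevertheless an exact gradient step on a classification loss that changes with the model. The task is to tell a chain from its time reversal. This result, their Observation 3, is the theorem we reprove.

Several related identities are known. Goodfellow (2015) found that NCE against a frozen copy of the model yields half the likelihood gradient. Olmin et al. (2024) obtained the same factor for CNCE with independent model samples, and showed that CNCE is itself an instance of CD-1. Like Yair and Michaeli, both works differentiate a classification loss and then identify the resulting weights. Schröder et al. (2023, App. A.5) recover CD from a different loss, the energy discrepancy, also by freezing a reversible transition rule.

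In this paper, we replace the gradient calculation with the inequality of arithmetic and geometric means (AM–GM). The discriminator's loss involves the arithmetic mean of the probabilities of a path and of its reversal. Replacing it with their geometric mean produces CD. For a reversible chain the two probabilities are equal, which is exactly when the two means touch. The factor $\tfrac12$ in the theorem is then the exponent of the square root.

The tools are classical. Reversibility of whole paths is standard (Kelly, 1979), and Bayesian inference of the direction of time is familiar in statistical physics (Diósi, 2003; Jarzynski, 2011). Tangent lower bounds on the logarithm of a sum underlie the EM algorithm (Neal & Hinton, 1998). Our bound can also be read off from the splitting of the logistic loss into linear and even parts (Jaakkola & Jordan, 2000; Patrini et al., 2016). Our contribution is only the use of this bound to prove the time-reversal theorem, which we have not seen elsewhere.

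## 2 Background

### 2.1 The CD Update

Let $p_\theta(x)>0$ be an unnormalized density, differentiable in $\theta$ on an open parameter set. Let $\theta_0$ be the current parameter. A training step selects a transition rule $q$ based on $\theta_0$ and holds it fixed as $\theta$ varies. Throughout, $\nabla$ denotes the gradient in $\theta$ evaluated at $\theta_0$. The rule is *reversible* if it satisfies detailed balance,

$$p_{\theta_0}(x)\,q(y|x)=q(x|y)\,p_{\theta_0}(y). \tag{1}$$

As in the original paper, we write $q$ as a density or a mass function. Appendix A shows that the proof also covers reversible rules that have no density, such as Metropolis–Hastings on a continuous space.

Drawing $x_0$ from the data distribution $p$ and taking $k\geq1$ steps of $q$ gives a path $\mathbf x=(x_0,\dots,x_k)$. We consider only paths with $q(x_i|x_{i-1})>0$ for all $i$, since the others have total probability zero. Define the *contrast* of the path by

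$$C_\theta(\mathbf x)=\log p_\theta(x_k)-\log p_\theta(x_0). \tag{2}$$

CD-$k$ moves the parameter in the direction of $-\nabla C_\theta(\mathbf x)$, averaged over the generated paths.

### 2.2 Time-Reversal Classification

A fair coin decides whether a discriminator is shown $\mathbf x$ or its reversal $\bar{\mathbf x}=(x_k,\dots,x_0)$. The discriminator applies Bayes' rule with the model in place of the unknown $p$. The probability it assigns to the original order is thus

$$D_\theta(\mathbf x)=\frac{P_\theta(\mathbf x)}{P_\theta(\mathbf x)+P_\theta(\bar{\mathbf x})},
\qquad
P_\theta(\mathbf x)=p_\theta(x_0)\,q(x_1|x_0)\cdots q(x_k|x_{k-1}). \tag{3}$$

Since $1-D_\theta(\bar{\mathbf x})=D_\theta(\mathbf x)$, the binary cross-entropy is the same for both outcomes of the coin. The loss on one path and the expected loss are therefore

$$L_\theta(\mathbf x)=-\log D_\theta(\mathbf x),\qquad \ell(\theta)=\mathbb E\,[L_\theta(\mathbf X)].$$

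The law of the generated path $\mathbf X$ does not vary with $\theta$. We adopt the original paper's implicit assumption that $\nabla$ and $\mathbb E$ can be exchanged. This is automatic for a finite batch, and App. B justifies it under a standard integrability condition.

## 3 A Derivation by Tangency

Both proofs in this section use one fact: if the difference of two differentiable functions is minimized at $\theta_0$, then their gradients agree there. In Sec. 3.1 we prove the main theorem, and in Sec. 3.2 we drop detailed balance.

### 3.1 From AM–GM to CD-$k$

**Observation 1** (Yair & Michaeli, 2021, Observation 3). *Let $q$ be reversible and let $k\ge1$. Then $\nabla L_\theta(\mathbf x)=\tfrac12\nabla C_\theta(\mathbf x)$ for every path, and hence*

$$\nabla\ell=\tfrac12\,\mathbb E\big[\nabla\log p_\theta(X_k)-\nabla\log p_\theta(X_0)\big]. \tag{4}$$

*Proof.* Fix a path, and put $a=P_\theta(\mathbf x)$ and $b=P_\theta(\bar{\mathbf x})$. At $\theta_0$ we have $a=b>0$, because each use of (1) moves $p_{\theta_0}$ one step along the path and reverses that step:

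$$p_{\theta_0}(x_0)\,q(x_1|x_0)\cdots q(x_k|x_{k-1})=q(x_0|x_1)\cdots q(x_{k-1}|x_k)\,p_{\theta_0}(x_k).$$

Since $q$ is fixed, $b/a$ is a positive constant times $p_\theta(x_k)/p_\theta(x_0)$. Thus, for all $\theta$,

$$L_\theta=\log\frac{a+b}{a}\;\ge\;\log\frac{2\sqrt{ab}}{a}=\tfrac12\,C_\theta+\text{const}, \tag{5}$$

with equality at $\theta_0$, where $a=b$. So $L_\theta-\tfrac12C_\theta$ is minimized at $\theta_0$, and its gradient vanishes there. Averaging over paths gives (4). $\square$

Two comments may be useful. The first concerns what has been removed. The original proof, which is also elementary, assigns a ratio $w_\theta$ to each transition and rewrites the discriminator in terms of their product. It then differentiates $\log(1+\prod w_\theta)$, rearranges the result into a weight times a logarithmic derivative, telescopes that derivative, and evaluates the weight. The single inequality (5) takes the place of these steps. The only ingredient the two proofs share is the application of detailed balance to each transition.

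The second is that (5) also describes the loss away from $\theta_0$. Put $\Delta=C_\theta-C_{\theta_0}$. Since $a=b$ at $\theta_0$, we have $b/a=e^{\Delta}$, so the ratio of the arithmetic mean to the geometric mean is $\cosh(\Delta/2)$. Hence

$$L_\theta=\log2+\tfrac12\Delta+\log\cosh(\Delta/2). \tag{6}$$

The entire loss thus depends only on the endpoints of the path. It exceeds the tangent bound that CD descends by at most $\Delta^2/8$.

### 3.2 Chains That Lack Detailed Balance

For transition rules that violate (1), such as discretized Langevin dynamics, Yair and Michaeli showed that the gradient is a reweighted CD direction. This follows in the same way if the geometric mean is weighted so as to keep the bound tight.

**Observation 2** (Yair & Michaeli, 2021, Secs. 3.3–3.4). *Let $q$ be any fixed transition density, and put $\alpha(\mathbf x)=1-D_{\theta_0}(\mathbf x)$. Then $\nabla L_\theta(\mathbf x)=\alpha(\mathbf x)\nabla C_\theta(\mathbf x)$ for every path, and hence*

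$$\nabla\ell=\mathbb E\big[\alpha(\mathbf X)\big(\nabla\log p_\theta(X_k)-\nabla\log p_\theta(X_0)\big)\big].$$

*Proof.* Keep $a$ and $b$ as above. If $\alpha=0$, then some reversed transition has density zero, so $b=0$ and $L_\theta=0$ for all $\theta$. Otherwise $0<\alpha<1$, and the weighted AM–GM inequality gives

$$a+b\;\ge\;\Big(\frac{a}{1-\alpha}\Big)^{1-\alpha}\Big(\frac{b}{\alpha}\Big)^{\alpha}.$$

Equality holds at $\theta_0$, where both fractions equal $a+b$. Dividing by $a$ and taking logarithms yields $L_\theta\ge\alpha\, C_\theta+\text{const}$, again with equality at $\theta_0$. The gradients of the two sides therefore agree there. $\square$

## 4 Illustration on Three States

A small example shows the tangency and its dependence on reversibility. Arrange the states $0,1,2$ on a cycle, and let $p_\theta(0)=e^\theta$ and $p_\theta(1)=p_\theta(2)=1$. Take $\theta_0=0$ and $k=1$, and place all the data at state $0$. The chain moves clockwise with probability $u\in(0,1)$ and counterclockwise otherwise. It has $p_{\theta_0}$ as a stationary measure for every $u$, but is reversible only for $u=\tfrac12$.

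Both possible paths have $C_\theta=-\theta$, and

$$\ell(\theta)=u\log\Big(1+\tfrac{1-u}{u}\,e^{-\theta}\Big)+(1-u)\log\Big(1+\tfrac{u}{1-u}\,e^{-\theta}\Big).$$

For $u=\tfrac12$ the loss is $\log(1+e^{-\theta})$, and the bound (5) is its tangent line $\log2-\theta/2$. For other values of $u$, the two paths have weights $\alpha=1-u$ and $\alpha=u$, and the slope is $\ell'(0)=-2u(1-u)\neq-\tfrac12$. Stationarity alone therefore does not suffice in Observation 1.

## 5 Conclusion

The time-reversal interpretation of CD follows from the equality case of the AM–GM inequality. Up to a constant, half the CD contrast bounds the discriminator's loss from below, and reversibility says that the current model is a point of contact. When reversibility fails, restoring contact requires unequal weights in the geometric mean. These are the weights of Yair and Michaeli's adjusted CD.

## References

- C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
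- L. Diósi. Probability of intrinsic time-arrow from information loss. arXiv:quant-ph/0302183, 2003.
- I. J. Goodfellow. On distinguishability criteria for estimating generative models. *ICLR Workshop*, 2015. arXiv:1412.6515.
- M. Gutmann and A. Hyvärinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. *AISTATS*, 2010.
- G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14(8):1771–1800, 2002.
- T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10:25–37, 2000.
- C. Jarzynski. Equalities and inequalities: Irreversibility and the second law of thermodynamics at the nanoscale. *Annual Review of Condensed Matter Physics*, 2:329–351, 2011.
- F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
- R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
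- A. Olmin, J. Lindqvist, L. Svensson, and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. *AISTATS*, 2024. arXiv:2402.16688.
- G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016. arXiv:1602.02450.
- T. Schröder, Z. Ou, J. N. Lim, Y. Li, S. J. Vollmer, and A. B. Duncan. Energy discrepancies: A score-independent loss for energy-based models. *NeurIPS*, 2023. arXiv:2307.06431.
- I. Sutskever and T. Tieleman. On the convergence properties of contrastive divergence. *AISTATS*, 2010.
- O. Yair and T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021. arXiv:2012.03295.

## Appendix A: Transition Rules Without a Density

The two appendices address technical points that the original derivation leaves implicit. Under its conventions, Sec. 3 is complete without them.

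Let $\pi$ be the probability measure proportional to $p_{\theta_0}$. For a general Markov kernel $q$, detailed balance means that the measure $\pi(dx)\,q(dy|x)$ is symmetric. Equivalently, the operator $Kf(x)=\int f(y)\,q(dy|x)$ is symmetric on bounded measurable functions, for the inner product of $L^2(\pi)$.

Let $M$ be the law of a path started from $\pi$. If $F_i$ denotes multiplication by a bounded measurable function $f_i$, then

$$\int f_0(x_0)\cdots f_k(x_k)\,dM=\langle 1,\;F_0KF_1K\cdots KF_k\,1\rangle_\pi .$$

Every operator on the right is symmetric, so reversing their order does not change the value. Since such integrals determine $M$, it is invariant under time reversal.

Put $r_\theta=p_\theta/p_{\theta_0}$. Relative to $M$, a path started from the model has density proportional to $r_\theta(x_0)$. By the invariance of $M$, its reversal has density proportional to $r_\theta(x_k)$, with the same constant. Bayes' rule therefore gives the discriminator

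$$D_\theta(\mathbf x)=\frac{r_\theta(x_0)}{r_\theta(x_0)+r_\theta(x_k)}.$$

When $q$ has a density, this is (3) with the common factor $P_{\theta_0}(\mathbf x)=P_{\theta_0}(\bar{\mathbf x})$ cancelled.

Now take $a=r_\theta(x_0)$ and $b=r_\theta(x_k)$. Then $a=b=1$ at $\theta_0$, and $b/a$ is a positive constant times $p_\theta(x_k)/p_\theta(x_0)$. These are the only two facts used in (5), so Observation 1 holds for every reversible kernel.

## Appendix B: Exchanging the Gradient and the Expectation

Suppose that for all $\theta$ in a neighborhood of $\theta_0$,

$$|C_\theta(\mathbf X)-C_{\theta_0}(\mathbf X)|\le G(\mathbf X)\,\|\theta-\theta_0\|,\qquad \mathbb E\,[G(\mathbf X)]<\infty .$$

Suppose also that $\ell(\theta_0)<\infty$. This is automatic in the reversible case, where $\ell(\theta_0)=\log 2$.

On each path, $L_\theta=\log(1+c\,e^{C_\theta})$ for some $c\ge0$ that does not depend on $\theta$. This is a 1-Lipschitz function of $C_\theta$, so $L_\theta$ obeys the same bound as $C_\theta$, and $\|\nabla L_\theta\|\le G$. The quotient

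$$\frac{|L_\theta-L_{\theta_0}-(\theta-\theta_0)^{\top}\nabla L_\theta|}{\|\theta-\theta_0\|}$$

is therefore at most $2G$, and it tends to zero on each path as $\theta\to\theta_0$. By dominated convergence, $\ell$ is differentiable at $\theta_0$ and $\nabla\ell=\mathbb E\,[\nabla L_\theta(\mathbf X)]$.
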